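\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\Ptop}{\boldsymbol{P}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\lVert #1 \rVert_{\mathrm{F}}}
\newcommand{\RPCholesky}{\textsc{RPCholesky}\xspace}

\title{Count the delay: A short proof of the error bound\\
for accelerated randomly pivoted Cholesky}
\author{Claude}
\date{Autonomous unpublished manuscript}

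\begin{document}
\maketitle

\begin{abstract}
The block and accelerated versions of randomly pivoted Cholesky (\RPCholesky)
approximate a positive-semidefinite matrix by proposing $b$ random pivots per round.
Epperly, Tropp, and Webber proved that $r/\eps + (r+b)\log(1/(\eps\eta))$ proposals
bring the expected trace error within a factor $1+\eps$ of the best rank-$r$ error,
where $\eta$ is the ratio of the trailing eigenvalue sum to the leading one.
This paper proves their theorem in about a page.
Two uses of the Cauchy--Schwarz inequality give a scalar recurrence with a delay,
and the recurrence telescopes.
The argument handles both algorithms at once, and it lowers the coefficient
$r+b$ to $r+b-1$.
\end{abstract}

\noindent\textbf{Key words.} low-rank approximation, Cholesky decomposition,
adaptive sampling, rejection sampling

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 68W20

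\section{Introduction}\label{sec:intro}

This paper revisits a basic question about randomized low-rank approximation of a
positive-semidefinite (psd) matrix $\A\in\mathbb{C}^{N\times N}$:
\begin{center}
\fbox{\parbox{0.9\textwidth}{%
\textbf{The price of blocking:} If a partial Cholesky decomposition refreshes its
pivot distribution only once every $b$ proposals, how many proposals does it need
to compete with the best rank-$r$ approximation?}}
\end{center}
Epperly, Tropp, and Webber \cite[Thm.~4.2]{ETW25} gave a bound that is valid for
every block size. Their proof controls all the eigenvalues of the expected residual
matrix. The proof below follows just one number, the expected error, from each
proposal to the next. It rests on the observation that \textbf{blocking affects the
error recurrence only through a delay of at most $b-1$ steps.}

\subsection{Cholesky steps}\label{sec:cholesky}

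All the algorithms maintain a psd residual $\R$, which starts at $\A$.
The approximation is $\A-\R$, and its trace error is $\tr\R$.
A \emph{Cholesky step} with pivot $j$ is the update
\begin{equation}\label{eq:step}
  \R \leftarrow \R - \frac{\R(:,j)\,\R(j,:)}{\R(j,j)}.
\end{equation}
If $\R(j,j)=0$, then the whole column $\R(:,j)$ vanishes and the step does nothing.

A Cholesky step is a Gram--Schmidt step in disguise. If $\R=\X^*\X$, then
\eqref{eq:step} replaces $\X$ by $(\Id-\Proj_{\X(:,j)})\X$.
Hence the residual stays psd and decreases in the psd order.
Moreover, successive steps with the pivots in a list $\mathsf S$ produce
\begin{equation}\label{eq:schur}
  \X^*(\Id-\Proj_{\X(:,\mathsf S)})\X
  = \R-\R(:,\mathsf S)\,\R(\mathsf S,\mathsf S)^\dagger\,\R(\mathsf S,:).
\end{equation}
For speed, the algorithms in \cite{ETW25} are written using the block formula
\eqref{eq:schur}. The next subsection describes the same algorithms one step at a time.

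\subsection{Simple, block, and accelerated \RPCholesky}\label{sec:algorithms}

Fix a block size $b\ge1$. Write $\A^{(i)}$ for the residual after $i$ rounds,
with $\A^{(0)}=\A$. The next round has two stages.
\begin{enumerate}
  \item \textbf{Propose.} Draw $b$ pivots independently, each equal to $j$ with
  probability $\A^{(i)}(j,j)/\tr\A^{(i)}$.
  \item \textbf{Process.} Starting from $\R=\A^{(i)}$, go through the proposals in
  order, and apply \eqref{eq:step} whenever a proposal is accepted.
  The final value of $\R$ is $\A^{(i+1)}$.
\end{enumerate}
\emph{Block} \RPCholesky accepts every proposal.
\emph{Accelerated} \RPCholesky accepts a proposal $j$ with probability
$\R(j,j)/\A^{(i)}(j,j)$, using fresh randomness for each decision.
When $b=1$, both methods reduce to \emph{simple} \RPCholesky \cite{CETW25}.
If the residual ever reaches zero, the algorithm halts and all later residuals
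are defined to be zero.

\subsection{Outline}

Section~\ref{sec:theory} states the error bound, compares it with earlier work,
and gives the proof. Section~\ref{sec:extension} records consequences for variable
block sizes and for \textsf{QR} decompositions.

\subsection{Notation}

Matrices are indexed as in MATLAB, and the eigenvalues $\lambda_i(\cdot)$ are listed
in nonincreasing order. The symbols ${}^*$, ${}^\dagger$, and $\preceq$ stand for the
adjoint, the pseudoinverse, and the psd order, while $\Proj_{\X}$ projects
orthogonally onto the range of $\X$. The Euclidean and Frobenius norms are
$\lVert\cdot\rVert$ and $\fro{\cdot}$. Logarithms are natural, and $0/0$ is read as $0$.

\section{Theoretical results}\label{sec:theory}

This section proves the following theorem. Apart from its last sentence, which is a
small improvement, the result is due to Epperly, Tropp, and Webber.

\begin{theorem}[Sufficient proposals {\cite[Thm.~4.2]{ETW25}}]\label{thm:main}
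Let $\A\in\mathbb{C}^{N\times N}$ be psd, and fix an integer $1\le r<\rank\A$ and a
tolerance $\eps>0$. Run accelerated or block \RPCholesky for $t$ rounds with any
block size $b\ge1$. The residual obeys
\begin{equation*}
  \E\tr\A^{(t)} \le (1+\eps)\sum_{i>r}\lambda_i(\A)
\end{equation*}
provided that
\begin{equation}\label{eq:budget}
  bt \ge \frac{r}{\eps}+(r+b)\log\Bigl(\frac{1}{\eps\eta}\Bigr),
  \qquad\text{where}\quad
  \eta=\frac{\sum_{i>r}\lambda_i(\A)}{\sum_{i\le r}\lambda_i(\A)}.
\end{equation}
The statement remains true with $r+b-1$ in place of $r+b$.
\end{theorem}

The restriction on $r$ only ensures that $0<\eta<\infty$, so that the logarithm is
defined. With the coefficient $r+b-1$, the case $b=1$ is exactly the bound of Chen,
Epperly, Tropp, and Webber \cite{CETW25} for simple \RPCholesky, in the form given in
\cite[Thm.~4.1]{ETW25}.

The closest relative of the present argument is the work of Miller and Stovall
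\cite{MS26}. While studying a different pivot rule, they recover the bound for simple
\RPCholesky from a scalar recurrence for the expected error. That recurrence
\cite[eq.~(2.17)]{MS26} is the case $b=1$ of Lemma~\ref{lem:recurrence} below.
Their analysis refreshes the sampling distribution after every pivot, so it does not
address blocking. For $b>1$, the only earlier proof of Theorem~\ref{thm:main} known
to the author is the original one.

Other results cover different regimes. The analysis of block sampling by Deshpande,
Rademacher, Vempala, and Wang \cite{DRVW06} calls for a block size of order $r/\eps$
or larger. For simple \RPCholesky, Epperly \cite{Epp26} has obtained pivot counts that
do not depend on $\eta$, and Divan and Gilles \cite{DG26} have derived convergence
rates under eigenvalue decay. These two results count accepted pivots, whereas
Theorem~\ref{thm:main} counts proposals.

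\subsection{Method of proof}\label{sec:method}

The original proof \cite[secs.~4.1--4.6 and app.~B]{ETW25} advances by whole rounds.
It therefore studies the $b$-fold composition of a matrix-valued map that is not
monotone. This requires concavity and restricted monotonicity lemmas for the
compositions, a coupling of the two algorithms, the min--max principle, a reduction to
a worst-case spectrum, and a comparison with a differential equation.

All of these steps can be avoided by taking the trace and the expectation after every
proposal. Rescaling $\A$ does not change any probabilities, so assume from now on that
\begin{equation*}
  \sum_{i>r}\lambda_i(\A)=1 .
\end{equation*}
Let $\R_n$ be the residual after $n$ proposals have been processed, counting across
rounds and including rejections. Set $\R_n=\A$ for $n\le0$. Thus $\A^{(t)}=\R_{bt}$
and $\boldsymbol 0\preceq\R_{n+1}\preceq\R_n\preceq\A$.
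Define the \emph{excess error} and the \emph{delay}:
\begin{equation*}
  x_n=\E\tr\R_n-1 \qquad\text{and}\qquad d=b-1 .
\end{equation*}
The sequence $(x_n)$ is nonincreasing, and $x_n=1/\eta$ for $n\le0$.
The goal is to show that $x_{bt}\le\eps$.

\begin{lemma}[Delayed recurrence]\label{lem:recurrence}
For either algorithm and each $n\ge0$ with $x_n\ge0$,
\begin{equation}\label{eq:recurrence}
  x_n^2 \le r\,(1+x_{n-d})\,(x_n-x_{n+1}).
\end{equation}
\end{lemma}

Part~I proves the lemma, and Part~II sums the recurrence. No outside result is
invoked, but several ideas are borrowed. The cancellation of probabilities in Step~1
is from \cite[sec.~4.1]{ETW25}. The estimate in Step~2 appears in
\cite[Lem.~2.1]{MS26}. Step~3 is the simplest instance of the joint concavity used in
\cite{ETW25}. In Part~II, passing to reciprocals is a standard device in greedy
approximation \cite{DT96}, and spreading a delay over the preceding steps is standard
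in asynchronous optimization \cite[Ch.~7]{BT89}. The contribution here is to reduce
blocking to \eqref{eq:recurrence} and to sum this recurrence without losing the
constants.

\subsection{Part I: The delayed recurrence}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
\textbf{\emph{Step 1: Progress from one proposal.}}
Condition on the first $n$ proposals and the decisions to accept or reject them.
Proposal $n+1$ is a fresh draw in a round that began with the residual $\R_m$, where
$n-d\le m\le n$. In either algorithm, an index $j$ with $\R_n(j,j)>0$ is proposed and
accepted with probability at least
\begin{equation}\label{eq:probability}
  \frac{\R_m(j,j)}{\tr\R_m}\cdot\frac{\R_n(j,j)}{\R_m(j,j)}
  \ge \frac{\R_n(j,j)}{\tr\R_{n-d}} .
\end{equation}
On this event, the step \eqref{eq:step} lowers the trace by
$\lVert\R_n(:,j)\rVert^2/\R_n(j,j)$. The columns with $\R_n(j,j)=0$ vanish, so summing
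over $j$ and taking expectations gives
\begin{equation}\label{eq:progress}
  x_n-x_{n+1}\ge\E\biggl[\frac{\fro{\R_n}^2}{\tr\R_{n-d}}\biggr].
\end{equation}

\textbf{\emph{Step 2: The Frobenius norm controls the excess error.}}
Let $\Ptop$ be the orthogonal projector onto the span of $r$ leading eigenvectors of
$\A$. By the Cauchy--Schwarz inequality and the relation $\R_n\preceq\A$,
\begin{equation*}
  \tr\R_n=\tr(\Ptop\R_n)+\tr((\Id-\Ptop)\R_n)
  \le\fro{\Ptop}\fro{\R_n}+\tr((\Id-\Ptop)\A)
  =\sqrt r\,\fro{\R_n}+1 .
\end{equation*}
Hence $0\le x_n\le\sqrt r\,\E\fro{\R_n}$.

\textbf{\emph{Step 3: Combine.}}
Apply the Cauchy--Schwarz inequality for expectations, followed by \eqref{eq:progress}:
\begin{equation*}
  x_n^2\le r\,\bigl(\E\fro{\R_n}\bigr)^2
  \le r\,\E[\tr\R_{n-d}]\cdot\E\biggl[\frac{\fro{\R_n}^2}{\tr\R_{n-d}}\biggr]
  \le r\,(1+x_{n-d})\,(x_n-x_{n+1}).
\end{equation*}
A zero denominator is harmless because $\tr\R_{n-d}=0$ forces $\R_n=\boldsymbol 0$.
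\end{proof}

\subsection{Part II: The telescoping sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $k=bt$, and suppose that $x_k>\eps$. Then $x_n>\eps$ for all $n\le k$.
For $0\le n<k$, divide \eqref{eq:recurrence} by $x_nx_{n-d}$ and use
$x_{n-d}\ge x_{n+1}$:
\begin{equation*}
  \frac{x_n}{x_{n-d}}
  \le r\,\frac{x_n-x_{n+1}}{x_nx_{n-d}}+r\,\frac{x_n-x_{n+1}}{x_n}
  \le r\Bigl(\frac1{x_{n+1}}-\frac1{x_n}\Bigr)+r\Bigl(1-\frac{x_{n+1}}{x_n}\Bigr).
\end{equation*}
Add $1-x_n/x_{n-d}$ to both sides, and apply $1-u\le\log(1/u)$ twice:
\begin{equation}\label{eq:telescope}
  1\le r\Bigl(\frac1{x_{n+1}}-\frac1{x_n}\Bigr)
  +r\log\frac{x_n}{x_{n+1}}+\log\frac{x_{n-d}}{x_n}.
\end{equation}
Now sum over $0\le n<k$. All three terms telescope, the last one because
\begin{equation*}
  \sum_{n=0}^{k-1}\log\frac{x_{n-d}}{x_n}
  =\sum_{\ell=1}^{d}\sum_{n=0}^{k-1}\log\frac{x_{n-\ell}}{x_{n-\ell+1}}
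  =\sum_{\ell=1}^{d}\log\frac{x_{-\ell}}{x_{k-\ell}}
  \le d\log\frac{x_0}{x_k}.
\end{equation*}
Since $x_0=1/\eta$ and $x_k>\eps$, the result is
\begin{equation*}
  k\le\frac r{x_k}+(r+d)\log\frac{x_0}{x_k}
  <\frac r\eps+(r+b-1)\log\Bigl(\frac1{\eps\eta}\Bigr).
\end{equation*}
The last logarithm is positive because $1/\eta=x_0>\eps$. The display therefore
contradicts \eqref{eq:budget} with either coefficient, $r+b-1$ or $r+b$.
Hence $x_k\le\eps$.
\end{proof}

Inequality \eqref{eq:telescope} also explains the form of the bound.
Its first two terms give the pivot count $r/\eps+r\log(1/(\eps\eta))$ of simple
\RPCholesky. The third term is the price of sampling from an outdated diagonal,
and it totals at most $(b-1)\log(1/(\eps\eta))$ proposals.

\section{Extension: Variable block sizes and randomly pivoted \textsf{QR}}
\label{sec:extension}

The division into rounds entered the proof only through the inequalities
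$n-d\le m\le n$ in Step~1. Consequently, the block size may be tuned while the
algorithm runs.

\begin{corollary}[Sufficient proposals with variable block sizes]\label{cor:variable}
Take $\A$, $r$, $\eps$, and $\eta$ as in Theorem~\ref{thm:main}. Suppose that
accelerated or block \RPCholesky begins each round by choosing a block size in
$\{1,\dots,b\}$ as a function of the earlier rounds. Then the residual $\R_k$ after
$k$ proposals obeys
\begin{equation*}
  \E\tr\R_k\le(1+\eps)\sum_{i>r}\lambda_i(\A)
  \qquad\text{whenever}\qquad
  k\ge\frac r\eps+(r+b-1)\log\Bigl(\frac1{\eps\eta}\Bigr).
\end{equation*}
\end{corollary}

\begin{proof}
The index $m$ in Step~1 is now random, but it is fixed by the conditioning and still
satisfies $n-d\le m\le n$. Thus \eqref{eq:probability} and Lemma~\ref{lem:recurrence}
hold as before. Part~II never uses the fact that $k$ is a multiple of $b$.
\end{proof}

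As observed in \cite[sec.~5]{ETW25}, bounds of this kind transfer to a rectangular
matrix $\B\in\mathbb{C}^{M\times N}$. Block and accelerated randomly pivoted
\textsf{QR} maintain a residual $\X$ that starts at $\B$. They follow
section~\ref{sec:algorithms} with squared column norms in place of diagonal entries
and Gram--Schmidt steps in place of Cholesky steps. By section~\ref{sec:cholesky}, the
matrix $\X^*\X$ evolves as the \RPCholesky residual for $\A=\B^*\B$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:variable} therefore hold for the error
$\E\fro{\X}^2$, with the squared singular values of $\B$ in place of the eigenvalues
of $\A$. This recovers \cite[Cor.~5.2]{ETW25}.

\end{document}
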